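# A SHORT PROOF OF THE OPTIMAL BIAS-VARIANCE TRADEOFF IN ONLINE DERIVATIVE ESTIMATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Finite-difference derivative estimates can be updated recursively, so that the simulation budget need not be fixed beforehand. For independent runs with locally bounded variance and step sizes $\min\{c/n,1\}$, Duplay, Lam, and Zhang showed that such recursions match the optimal offline orders of mean square error. Forward differences of a twice continuously differentiable function attain $O(n^{-1/2})$ with perturbations $d/n^{1/4}$ and $c>1/4$. Central differences of a three times continuously differentiable function attain $O(n^{-2/3})$ with perturbations $d/n^{1/6}$ and $c>1/3$. We give a short, self-contained proof of this theorem and of the accompanying consistency theorem, over their full parameter ranges. The proof rescales the error and uses the convexity of the square once, which bounds the online error directly in terms of the offline errors.

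## 1 INTRODUCTION

Suppose that a simulation run at $x\in\mathbb R$ returns a random output $Y(x)$ with mean $f(x)$, and that we want $\theta=f'(x_0)$. Given a budget of $n$ pairs of runs, the conventional, or offline, estimator averages $n$ independent difference quotients with a common perturbation $\delta$. For smooth $f$ and bounded output variance, its mean square error (MSE) is

$$O\Big(\delta^{2p}+\frac{1}{n\delta^2}\Big),$$

where $p=1$ for forward and $p=2$ for central differences. Balancing the two terms gives the orders $n^{-1/2}$ and $n^{-2/3}$ respectively (e.g., Asmussen and Glynn 2007), but requires knowing $n$.

Duplay, Lam, and Zhang (2018) study an online estimator that shrinks the perturbation as it goes and gives the $n$-th quotient the weight $\min\{c/n,1\}$. The case $c=1$ goes back to Glynn and Whitt (1992). Under the smoothness and variance conditions recalled in Section 3, their main theorem recovers the offline orders when the perturbations decay at the offline rates, provided $c>1/4$ (forward) or $c>1/3$ (central). Their proof unrolls separate recursions for the bias and the variance, estimates the resulting products and sums, and examines thirteen parameter regimes for each scheme.

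Our contribution is a simpler proof. To obtain an MSE of order $n^{-2s}$, we multiply the error by $n^s$ *before* squaring it. If $c>s$, the rescaled error is again updated with nonnegative weights that sum to at most one. By convexity, its second moment is at most a weighted average of its previous value and a constant determined by the offline MSE, so it stays bounded. This one step covers both schemes, both theorems and every $n\ge1$.

The closest earlier arguments come from stochastic approximation (SA) and rest on the lemma of Chung (1954), which extracts a rate from inequalities of the form $u_{n+1}\le(1-a/n)u_n+b/n^{1+t}$. Lam, Zhang, and Zhang (2023) use a variant of it, together with techniques of Fabian (1968), to find the exact asymptotic MSE when the bias and variance have exact leading terms. The shortest earlier route that we know is Theorem 1 of Dai (2015) on the Kiefer-Wolfowitz algorithm, which gives the same rates and thresholds when applied to the objective $u\mapsto(u-\theta)^2/2$. That proof expands the squared error, absorbs the cross term using an auxiliary parameter, passes to large $n$, tunes the parameter, and then invokes Chung's lemma. Jiang et al. (2024) give a short inductive proof of a finite-time version of that lemma. Our argument needs neither the lemma nor the steps that prepare for it.

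The individual tools are classical. Normalizing an SA error by a power of $n$ is standard (Fabian 1968; Kushner and Yin 2003), and Dai (2015) does so for the mean error when proving a lower bound. Finite-time bounds by induction appear in Nemirovski et al. (2009) and Jiang et al. (2024). What we add is the observation that, after normalization, convexity alone reaches the full range of $c$. We treat only the linear recursion below, and do not reprove the nonlinear results or exact constants of these works.

Section 2 recalls the estimators, Section 3 gives the proofs, and Section 4 evaluates the resulting bound on an example.

## 2 PROCEDURE

Fix $c,d,\alpha>0$ and let

$$\gamma_n=\min\Big\{\frac cn,1\Big\},\qquad \delta_n=\frac d{n^\alpha},\qquad n\ge1.$$

Iteration $n$ makes two new runs, independent of each other and of all earlier runs, and forms one of the quotients

$$Z_n=\frac{Y_n(x_0+\delta_n)-Y_n(x_0)}{\delta_n}\qquad\text{or}\qquad Z_n=\frac{Y_n(x_0+\delta_n)-Y_n(x_0-\delta_n)}{2\delta_n}.$$

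Starting from any number $\theta_1$, the estimate is updated by

$$\theta_{n+1}=(1-\gamma_n)\theta_n+\gamma_nZ_n. \tag{1}$$

Following Duplay, Lam, and Zhang (2018), we call the first scheme the iterative forward finite-difference (IFFD) and the second the iterative central finite-difference (ICFD).

The estimate $\theta_{n+1}$ uses $n$ pairs of runs. Its offline counterpart is the average of $n$ independent copies of $Z_n$, whose MSE is

$$e_n=(EZ_n-\theta)^2+\frac{\operatorname{Var}(Z_n)}{n}.$$

## 3 THEORETICAL GUARANTEES AND ANALYSIS

We keep the hypotheses of Duplay, Lam, and Zhang (2018), and their numbering of assumptions and theorems.

**Assumption 1** The function $f$ is of class $C^2$ on a neighborhood of $x_0$.

**Assumption 2** The function $f$ is of class $C^3$ on a neighborhood of $x_0$.

**Assumption 3** There is $M<\infty$ such that $\operatorname{Var}(Y(y))\le M$ whenever $|y-x_0|\le d$.

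As in that paper, the neighborhood in Assumption 1 or 2 is taken to contain the points $x_0\pm\delta_n$. The following lemma passes a rate from the offline estimator to the online one.

**Lemma 1** (From offline to online)
Let $\theta_n$ follow (1), with $Z_1,Z_2,\ldots$ independent and square integrable. Let $0<s\le1$ and $s<c$, and suppose that $e_n\le A/(n+1)^{2s}$ for all $n\ge1$. Then for all $n\ge1$,

$$E(\theta_n-\theta)^2\le\frac K{n^{2s}},\qquad\text{where}\quad K=\max\Big\{(\theta_1-\theta)^2,\ \frac{\max\{1,c\}}{(1-s/c)^2}\,A\Big\}.$$

*Proof.* Put $X_n=n^s(\theta_n-\theta)$. Then (1) reads $X_{n+1}=a_nX_n+\lambda_nW_n$, where

$$a_n=\Big(1+\frac1n\Big)^s(1-\gamma_n),\qquad \lambda_n=\Big(1-\frac sc\Big)\gamma_n\in(0,1),\qquad W_n=\frac{(n+1)^s(Z_n-\theta)}{1-s/c}.$$

We have $0\le a_n\le1-\lambda_n$. Indeed, either $\gamma_n=1$ and $a_n=0$, or $\gamma_n=c/n$ and Bernoulli's inequality gives

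$$a_n\le\Big(1+\frac sn\Big)\Big(1-\frac cn\Big)\le1-\frac{c-s}n=1-\lambda_n.$$

Using in turn the independence of $W_n$ and $X_n$, the convexity of the square, and $\lambda_n\le c/n$, we get

$$
\begin{aligned}
EX_{n+1}^2&=E(a_nX_n+\lambda_nEW_n)^2+\lambda_n^2\operatorname{Var}(W_n)\\
&\le(1-\lambda_n)EX_n^2+\lambda_n\big[(EW_n)^2+\lambda_n\operatorname{Var}(W_n)\big]\\
&\le(1-\lambda_n)EX_n^2+\lambda_n\frac{\max\{1,c\}}{(1-s/c)^2}(n+1)^{2s}e_n\\
&\le(1-\lambda_n)EX_n^2+\lambda_nK.
\end{aligned}
$$

Here the convexity step is $(a_nx+\lambda_nw)^2\le((1-\lambda_n)|x|+\lambda_n|w|)^2\le(1-\lambda_n)x^2+\lambda_nw^2$. Since $X_1^2\le K$, induction gives $EX_n^2\le K$ for all $n$. □

Both theorems now follow from the textbook estimate of $e_n$.

**Theorem 1** ($L_2$-consistency)
Let $c,d>0$ and $0<\alpha<1/2$. Then $E(\theta_n-\theta)^2\to0$ for

1. IFFD, under Assumptions 1 and 3;
2. ICFD, under Assumptions 2 and 3.

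*Proof.* Let $p=1$ for IFFD and $p=2$ for ICFD. Taylor's theorem gives $EZ_n-\theta=O(\delta_n^p)$, the quadratic terms canceling in the central quotient. Since $\delta_n\le d$, Assumption 3 gives $\operatorname{Var}(Z_n)\le2M/\delta_n^2$ for both schemes. Hence every $e_n$ is finite, and $e_n=O(n^{-2p\alpha}+n^{2\alpha-1})$. Thus $A=\sup_n(n+1)^{2s}e_n$ is finite for $s\le\min\{p\alpha,\frac12-\alpha\}$, and Lemma 1 yields

$$E(\theta_n-\theta)^2=O(n^{-2s})\qquad\text{whenever}\quad 0<s\le\min\{p\alpha,\tfrac12-\alpha\}\ \text{ and }\ s<c. \tag{2}$$

Every sufficiently small $s>0$ meets these conditions. □

**Theorem 2** (Attaining the offline orders)
Let $d>0$.

1. Under Assumptions 1 and 3, IFFD with $\alpha=1/4$ and $c>1/4$ satisfies $E(\theta_n-\theta)^2=O(n^{-1/2})$.
2. Under Assumptions 2 and 3, ICFD with $\alpha=1/6$ and $c>1/3$ satisfies $E(\theta_n-\theta)^2=O(n^{-2/3})$.

*Proof.* In (2), take $(p,\alpha,s)=(1,\frac14,\frac14)$ for IFFD and $(p,\alpha,s)=(2,\frac16,\frac13)$ for ICFD. □

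Note that the order of the two operations in Lemma 1 matters. Convexity applied directly to (1) contracts the MSE by the factor $1-c/n$. Normalizing afterwards costs about $1+2s/n$, so that argument needs $c>2s$. To reach $c>s$, the earlier proofs preserve nearly all of the squared factor $(1-c/n)^2$, either by following the bias and the variance separately or by absorbing the cross term with a small parameter. Normalizing first costs only $1+s/n$. The condition $c>s$ is then used before anything is squared, and the crude convexity bound suffices.

## 4 NUMERICAL ILLUSTRATION

Lemma 1 also gives an explicit bound at every iteration. We evaluate it in closed form for the test problem of Duplay, Lam, and Zhang (2018), in which $Y(x)=\sin x+\varepsilon$, $\varepsilon\sim N(0,1)$ and $x_0=1$. We take $c=d=1$, $\theta_1=0$, and $\alpha$ and $s$ as in the proof of Theorem 2.

Since $|f''|$ and $|f'''|$ are at most 1, we have $e_n\le(\frac14+2)n^{-1/2}$ for IFFD and $e_n\le(\frac1{36}+\frac12)n^{-2/3}$ for ICFD. Using $n+1\le2n$ gives the values of $A$ and $K$ in Table 1.

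For comparison, when $c=1$ the iterate $\theta_{n+1}$ is the plain average of $Z_1,\ldots,Z_n$. Its bias and variance are asymptotic to $-\frac23(\sin1)\,n^{-1/4}$ and $\frac43n^{-1/2}$ for IFFD, and to $-\frac14(\cos1)\,n^{-1/3}$ and $\frac38n^{-2/3}$ for ICFD. These give the last column. In this example, the constant $K$, which is valid for all $n$, is within a factor of five of the limiting constant.

Table 1: Finite-time and limiting constants for $n^{2s}E(\theta_n-\theta)^2$.

| Scheme | $s$ | $A$ | Bound $K$ | Limit as $n\to\infty$ |
|---|---|---|---|---|
| IFFD | $1/4$ | $\frac94\sqrt2$ | $4\sqrt2\approx5.66$ | $\frac49\sin^21+\frac43\approx1.65$ |
| ICFD | $1/3$ | $\frac{19}{36}2^{2/3}$ | $\frac{19}{16}2^{2/3}\approx1.89$ | $\frac1{16}\cos^21+\frac38\approx0.39$ |
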